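# Error Floors of Deterministic Policy Search for Continuous-Space Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a constrained Markov decision process (MDP) with $d$-dimensional actions can be solved when a critic supplies action-value functions with average error $\delta$. The average is over the states of an optimal policy and over actions drawn from a sampling distribution. We first give a counterexample to the function approximation guarantee of Rozada, Ding, Marques, and Ribeiro. We then bound the best worst-case normalized error of any algorithm, for action-value functions that are concave and 1-Lipschitz on the unit ball. With one sampling distribution and mean absolute error, the best error is $\Theta(\delta^{1/(d+1)})$. Suppose instead that the algorithm may change the distribution, that the critic is accurate on each one, and that $\delta\le d^{-3}$. Then the best error is $d\delta\log(2/\delta)$ for mean absolute error and $d\delta$ for root-mean-square error, both up to a factor $O(\log 2d)$. The lower bounds allow any finite budget of critic calls and simulator samples. The upper bounds return one deterministic policy after polynomially many critic calls. We do not bound running time.

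## 1 Introduction

Constrained MDPs model control tasks in which one objective is optimized while another must meet a requirement (Altman, 1999). When actions are continuous, a common approach improves a deterministic policy using a critic, that is, a fitted action-value function (Silver et al., 2014). Rozada et al. (2024) brought this approach to constrained MDPs with a primal-dual method called AD-PGPD. Their Corollary 2 states that an approximation error of order $\epsilon^4$ suffices for an $\epsilon$-optimal policy in the concave case.

Two features of that guarantee prompt this work. First, the error is averaged over uniformly random actions, whereas a deterministic policy plays one action per state. Second, the sampling distribution is chosen before learning starts. We study what any algorithm can achieve from such information, and how much it gains by choosing where the critic is fitted. We make four contributions. The last three assume concave, 1-Lipschitz action-value functions.

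(i) We show that Theorem 3 of Rozada et al. fails for $d\ge2$, and that their Corollary 2 fails for $d\ge4$.

(ii) We prove that one sampling distribution with mean absolute error $\delta$ gives an error floor of $\Theta(\delta^{1/(d+1)})$. With any fixed number of distributions, the exponent still tends to zero as $d$ grows.

(iii) For unrestricted sampling and $\delta\le d^{-3}$, we prove floors of $\Omega(d\delta)$ for root-mean-square error and $\Omega(d\delta\log(2/\delta))$ for mean absolute error.

(iv) We give a deterministic policy search method that matches both bounds in (iii) within $O(\log 2d)$.

**Related work.** Measuring error under optimal states and uniform actions follows Agarwal et al. (2021), whose bounds grow with the number of actions. For continuous actions, one can instead assume accuracy at the executed and optimal actions (Gao et al., 2026), or compete only with smoothed policies (Zhu and Mineiro, 2022). Error amplification has been studied for uniformly accurate linear models (Du et al., 2020; Lattimore et al., 2020), and for average errors with finitely many actions (Krishnamurthy et al., 2021).

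The closest results come from convex optimization. When a function is known within $\delta$ *everywhere*, polynomially many evaluations give error $O(d\delta)$ (Belloni et al., 2015). For small errors this is nearly optimal (Risteski and Li, 2016), although unlimited evaluations give error $2\delta$. Our upper bound needs only average accuracy, and our lower bounds hold for every finite budget. Exploratory distributions for convex functions originate with Bubeck and Eldan (2016). Those of Lattimore (2020) amplify a root-mean-square discrepancy by $\tilde O(d^2)$. Adapting a sampling covariance to curvature is central to convex bandits (Bubeck et al., 2017; Lattimore and György, 2023; Fokkema et al., 2024), where regret $\tilde O(d^{3/2}\sqrt n)$ is now known (Bakhtiari et al., 2026; He and Zhang, 2026). Our Lemma 3 builds on that idea. To our knowledge, these works do not determine the floor caused by a persistent error that is controlled only on average over states and actions.

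## 2 Preliminaries

A discounted constrained MDP has a Borel state space $S$, an action set $A\subseteq\mathbb R^d$, a transition kernel, an initial distribution $\rho$, and a discount $\gamma\in[0,1)$. Its reward $r$ takes values in $[0,1]$ and its translated utility $g$ in $[-1,1]$. Let $\Pi$ be the set of Borel maps $S\to A$. For $\diamond\in\{r,g\}$, write $Q^\pi_\diamond$ for the action-value function and $V_\diamond(\pi)$ for the expected discounted sum from $\rho$. The problem is

$$\max_{\pi\in\Pi}V_r(\pi)\quad\text{s.t.}\quad V_g(\pi)\ge0.\tag{1}$$

We write $\mathbb B$ for the closed Euclidean unit ball and $\mathcal P_X$ for projection onto $X$.

**Assumption 1 (Regularity).** The set $A$ is compact and convex, with $r_A\mathbb B\subseteq A\subseteq\mathbb B$ for some $r_A>0$. For all $\pi\in\Pi$ and $s\in S$, both $Q_r^\pi(s,\cdot)$ and $Q_g^\pi(s,\cdot)$ are concave and 1-Lipschitz. Problem (1) has a maximizer $\pi^\star$.

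This is a normalized counterpart of the concave case ($\tau_0=0$) of Rozada et al. Let $d^\star_\rho$ be the discounted state distribution of $\pi^\star$. We judge a policy by

$$\operatorname{Err}(\pi):=(1-\gamma)\max\{V_r(\pi^\star)-V_r(\pi),\,-V_g(\pi)\}.$$

### 2.1 Error Floor

A *critic call* specifies a policy $\pi\in\Pi$, a symbol $\diamond\in\{r,g\}$, and a *sampling kernel* $\nu(\cdot\mid s)$ on $A$. Fix $p\in\{1,2\}$ and $\delta\in(0,1]$.

**Assumption 2 (Critic error).** Each call returns a bounded Borel function $\hat Q$ and a number $\hat V$ with

$$\Big(\mathbb E_{s\sim d^\star_\rho,\;a\sim\nu(\cdot\mid s)}\big|\hat Q(s,a)-Q_\diamond^\pi(s,a)\big|^p\Big)^{1/p}\le\delta,\qquad(1-\gamma)|\hat V-V_\diamond(\pi)|\le\delta.$$

Replies are otherwise arbitrary and may depend on earlier calls. The case $p=1$ with uniform $\nu$ is the error measure of Rozada et al.

An algorithm knows $S,A,\gamma,p,\delta$ and may randomize. It may also call a simulator, which returns $r(s,a)$, $g(s,a)$, and a next state at any chosen $(s,a)$. Its budget of calls is any finite number fixed in advance.

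For $A=\mathbb B$, the *error floor* is

$$\mathcal E_{p,K}(d,\delta):=\inf_{\text{algorithms}}\ \sup_{\text{MDPs, critics}}\ \mathbb E\operatorname{Err}(\hat\pi).$$

The infimum is over algorithms that use at most $K\in\mathbb N\cup\{\infty\}$ distinct sampling kernels, chosen adaptively. The supremum is over non-atomic MDPs and critics satisfying Assumptions 1 and 2. All our bounds hold for every $\gamma$.

### 2.2 Corner Example

Let $Q^\pi_{\lambda,\tau}$ be the action-value function of $r+\lambda g-\frac\tau2\|a\|^2$. AD-PGPD computes a least-squares fit $\tilde J_t$ of $J_t:=Q^{\pi_t}_{\lambda_t,\tau}+\pi_t(s)^\top a/\eta$ and sets

$$\pi_{t+1}(s)=\operatorname*{argmax}_{a\in A}\ \tilde J_t(s,a)-\Big(\frac\tau2+\frac1{2\eta}\Big)\|a\|^2,$$

$$\lambda_{t+1}=\mathcal P_{[0,\lambda_{\max}]}\big(\lambda_t-\eta(V_g(\pi_t)+\tau\lambda_t)\big).$$

For $\tau_0=0$, Theorem 3 of Rozada et al. asserts that

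$$\limsup_{t\to\infty}\Phi_t\le\frac{1+\eta\tau}{\tau}\big(\eta C_0^2+\epsilon_{\rm approx}\big).\tag{2}$$

Here $\Phi_t$ is half the mean squared distance from $\pi_t$ to the regularized optimum, plus a similar dual term. The constant $C_0$ does not depend on $\eta$. The quantity $\epsilon_{\rm approx}$ is the mean absolute error of the fit under uniform actions, times a constant depending on $A$.

**Proposition 1 (Counterexample).** Fix $d\ge2$. For all small $h>0$, there are an MDP with $A=[-1,1]^d$, features, and an initialization satisfying Assumptions 1–6 of Rozada et al. with $\tau_0=0$, such that for all $\eta>0$, $\tau\in(0,\frac1{8d}]$, and $t$,

$$\epsilon_{\rm approx}=O_d(h^{d+1}),\qquad\Phi_t=\frac{h^2}{2d},\qquad\operatorname{Err}(\pi_t)=\frac h{2d}.$$

Letting $\eta\to0$ and then $h\to0$ contradicts (2). For $d\ge4$, the example also contradicts the sufficiency of $\epsilon_{\rm approx}=O(\epsilon^4)$. The faulty step is their Lemma 12, which bounds the value of a nonnegative function at one point by its integral. Their results for exact value functions do not use that lemma. Appendix B.1 gives the proof.

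## 3 Lower Bounds

### 3.1 Few Sampling Kernels

The exponent in Proposition 1 limits every algorithm with a fixed sampling kernel.

**Theorem 1 (Floor for few kernels).** For $p\in\{1,2\}$, $\delta\in(0,1]$, and finite $K\ge1$,

$$\mathcal E_{p,K}(d,\delta)\ \ge\ \tfrac18\,10^{-K}\,\delta^{\,1-(d/(d+p))^K}.$$

For $K=1$ the bound is tight:

$$\tfrac1{80}\,\delta^{p/(d+p)}\ \le\ \mathcal E_{p,1}(d,\delta)\ \le\ 11\,\delta^{p/(d+p)}.$$

The upper bound uses the uniform kernel. Thus, in the error measure of Rozada et al., accuracy $\epsilon$ requires $\delta\le(80\epsilon)^{d+1}$, and $\delta\le(\epsilon/11)^{d+1}$ suffices. Appendix B.2 gives the proof.

### 3.2 Arbitrarily Many Sampling Kernels

**Theorem 2 (Floor for adaptive kernels).** There is an absolute constant $c>0$ such that, for $0<\delta\le d^{-2}$,

$$\mathcal E_{2,\infty}(d,\delta)\ge c\,d\delta,\qquad\mathcal E_{1,\infty}(d,\delta)\ge c\,d\delta\log\frac2{d^2\delta}.$$

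The second bound rules out any guarantee that is linear in the mean absolute error, even for $d=1$.

In the hard instances, the critic reports one fixed concave quadratic, up to an additive constant. The true reward has a ridge in a random direction, and the ridge is about $d$ times higher than its average effect at any given action. Ridges of different sizes are visible mainly at different distances from the origin. One error budget therefore covers logarithmically many sizes. Appendix B.3 gives the proof.

The lower bounds in Theorems 1 and 2 use only concave replies. Their proofs also apply to stochastic output policies.

## 4 Method and Theory

### 4.1 Deterministic Policy Search Method

A *maximization routine with accuracy $\zeta$* receives $\pi$, $\diamond$, and a Borel map $v:S\to\mathbb B$. It returns $y\in\Pi$ with

$$\mathbb E_{d^\star_\rho}\Big[\max_AF_s-F_s(y(s))\Big]\le\zeta,\qquad F_s(a):=Q^\pi_\diamond(s,a)-v(s)^\top a.\tag{3}$$

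**Policy update.** We use the switching rule of Polyak (1967), which Xu et al. (2021) applied to constrained MDPs. Set $T=\lceil\delta^{-2}\rceil$, $\eta=T^{-1/2}$, and $\pi_1\equiv0$. For $t=1,\dots,T$:

1. Obtain estimates $\hat V_r(\pi_t)$ and $\hat V_g(\pi_t)$. Set $\diamond_t=g$ if $(1-\gamma)\hat V_g(\pi_t)<-\zeta-4\delta$, and $\diamond_t=r$ otherwise.
2. Set $v_1\equiv0$. For $i=1,\dots,T$, let $y_i$ be the output of the routine on $(\pi_t,\diamond_t,v_i)$, and put $v_{i+1}=\mathcal P_{\mathbb B}\big(v_i+\frac\eta2(y_i-\pi_t)\big)$.
3. Put $\pi_{t+1}=\mathcal P_A(\pi_t+\eta\bar v_t)$, where $\bar v_t=\frac1T\sum_{i\le T}v_i$.

All updates are statewise. Among the iterates with $\diamond_t=r$, return one with the largest $\hat V_r$.

**Maximization routine.** A *truncated Gaussian* is a pair $q=(\mu,C)$, where $\mu=N(m,\Sigma)$ is nondegenerate, $C\subseteq A$ is compact and convex, and $\mu(C)\ge3/4$. We identify $q$ with $\mu(\cdot\mid C)$ when taking expectations. A truncated Gaussian $(\mu',C')$ is a *neighbor* of $q$ if the densities satisfy $\mu'\le2\mu$ on $C'$. At temperature $\alpha>0$, define

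$$\Psi_\alpha(q;F):=\mathbb E_qF+\alpha\Big(\tfrac12\log\det\Sigma+6000\,d^2\mu(C)\Big).$$

Let $\kappa=1/(3200\log 2d)$ and $\alpha_j=2^j\delta/\kappa$. Let $J\ge0$ be the least integer with $20d\alpha_J>4$. Put $W=305d+\log(1/r_A)$ and $M=\lceil(J+1)W/\delta\rceil$.

For each $j=0,\dots,J$, start at every state from $q_{j,1}=\big(N(0,\frac{r_A^2}{4d}I),A\big)$. For $k=1,\dots,M$, writing $q_{j,k}=(\mu_{j,k},C_{j,k})$:

1. Call the critic with the kernel that equals $\mu_{j,k}(\cdot\mid A)$ at each state. Subtract $v(s)^\top a$ from the reply to obtain $\hat F_{j,k}$.
2. At each state, find a neighbor maximizing $\Psi_{\alpha_j}(\cdot\,;\hat F_{j,k})$. Move there if it improves this objective by at least $\kappa\alpha_j/2$. Otherwise stay.

Finally, for each state and each $k$, let $j(k)$ maximize $\mathbb E_{q_{j,k}}\hat F_{j,k}-\alpha_j$. Return $y(s)=\frac1M\sum_k\mathbb E_{q_{j(k),k}}[a]$.

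Several temperatures are needed because the critic's error at a given state is unknown. The sets $C$ discard Gaussian tails, so that one step loses only a constant multiple of the mean absolute error.

### 4.2 Non-Asymptotic Guarantee

**Theorem 3 (Near-optimality).** Let Assumptions 1 and 2 hold. Put $\Lambda_1=\log_2(2/\delta)$ and $\Lambda_2=1$, and run the method with $\zeta=2\cdot10^5\,d\Lambda_p\delta/\kappa$. It makes $O\big((d+\log\frac1{r_A})\,\delta^{-5}\log^2\frac2\delta\big)$ critic calls and returns $\hat\pi\in\Pi$ with

$$\operatorname{Err}(\hat\pi)\le\zeta+5\delta=O\big(d\log(2d)\,\Lambda_p\,\delta\big).$$

The implied constants are absolute. The theorem needs neither non-atomicity nor strict feasibility. Appendix B.4 gives the proof.

When $\delta\le d^{-3}$, we have $\log\frac2{d^2\delta}\ge\frac13\log\frac2\delta$. Theorems 2 and 3 then combine as follows.

**Corollary 1 (Optimal amplification).** There are absolute constants $c,c'>0$ such that, for $0<\delta\le d^{-3}$, both

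$$\frac{\mathcal E_{2,\infty}(d,\delta)}{d\delta}\qquad\text{and}\qquad\frac{\mathcal E_{1,\infty}(d,\delta)}{d\delta\log(2/\delta)}$$

lie between $c$ and $c'\log 2d$.

## 5 Concluding Remarks

For concave Lipschitz action-value functions, a fixed sampling kernel forces an error exponent that decays with the action dimension. Adaptive kernels give the exact orders $\delta$ and $\delta\log(1/\delta)$ in each fixed dimension, provided the critic is accurate on every requested kernel. We leave open (i) the remaining factor $\log 2d$; (ii) matching upper bounds for $1<K<\infty$; and (iii) an efficient implementation, since our neighbor search ranges over convex sets.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- C. Aliprantis, K. Border. *Infinite Dimensional Analysis*, 3rd ed., 2006.
- E. Altman. *Constrained Markov Decision Processes*, 1999.
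- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. *COLT*, 2015.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
- J. Gao, C. Ju, G. Lan, Z. Tong. Actor-accelerated policy dual averaging for reinforcement learning in continuous action spaces. arXiv:2603.10199, 2026.
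- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- S. K. Krishnamurthy, V. Hadad, S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.
- T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
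- B. Polyak. A general method for solving extremum problems. *Soviet Math. Dokl.*, 1967.
- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- S. Rozada, D. Ding, A. G. Marques, A. Ribeiro. Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs. arXiv:2408.10015, 2024.
- D. Silver et al. Deterministic policy gradient algorithms. *ICML*, 2014.
- T. Xu, Y. Liang, G. Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. *ICML*, 2021.
- Y. Zhu, P. Mineiro. Contextual bandits with smooth regret. *ICML*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Supporting Lemmas

All our examples use *uniform dynamics*: $S=[0,1)$, both $\rho$ and every transition law are uniform, and $g\equiv1/2$. Such an MDP is non-atomic, every policy is strictly feasible, and $d_\rho^\star$ is uniform. Moreover,

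$$Q^\pi_r(s,a)=r(s,a)+\gamma V_r(\pi),\qquad(1-\gamma)V_r(\pi)=\int_0^1r(s,\pi(s))\,ds.$$

**Lemma 1 (Hiding a random reward).** Let $x_1,\dots,x_K$ be random vectors. Let $f:\mathbb B\to[-\frac34,\frac14]$ be a random concave 1-Lipschitz function, and let $\hat f_k$ be such a function determined by $x_{1:k}$. Suppose that almost surely, for all $a\in\mathbb B$ and $k\le K$,

$$\mathbb E\big[|f(a)-\hat f_k(a)|^p\mid x_{1:k-1}\big]\le(\delta/2)^p,\qquad\mathbb E\big[\max f-f(a)\mid x_{1:K}\big]\ge\varepsilon.$$

Then $\mathcal E_{p,K}(d,\delta)\ge\varepsilon$.

*Proof.* Fix an algorithm with budget $N$. Use uniform dynamics and split $S$ into $n$ equal cells. Give cell $i$ an independent copy $(x^i_{1:K},f^i)$ and the reward $\frac34+f^i(a)$. Assumption 1 holds.

Consider the following ideal run. When the $k$-th distinct kernel first appears, expose $x_k^i$ for every $i$. When the simulator is called in a cell, expose all variables of that cell. Answer $g$-calls exactly. Answer an $r$-call that uses the $k$-th kernel by

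$$\hat V=\mathbb E[V_r(\pi)\mid\text{exposed data}],\qquad\hat Q(s,a)=\tfrac34+\hat f^{\,i}_k(a)+\gamma\hat V\quad\text{on cell }i.$$

We include the algorithm's random seed and the sampled next states in the exposed data. Each choice of the algorithm depends only on these data. Conditionally on them, the cells untouched by the simulator are therefore independent, and each has its original law given its exposed $x$-variables.

Condition on the data just before the $k$-th kernel $\nu_k$ is first answered. The $p$-th moment of $f^i-\hat f_k^{\,i}$ under $ds\,\nu_k(da\mid s)$ is an average of $n$ independent terms in $[0,1]$. All but $N$ of them have mean at most $(\delta/2)^p$. By Chebyshev's inequality, the average is at most $(3\delta/4)^p$ with probability $1-o(1)$ as $n\to\infty$. Likewise, at each call $V_r(\pi)$ has conditional variance at most $1/(n(1-\gamma)^2)$, so $|\hat V-V_r(\pi)|\le\delta/4$ with probability $1-o(1)$. Hence all ideal replies satisfy Assumption 2 with probability $1-o(1)$.

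After the output is chosen, expose all remaining $x$-variables. The second hypothesis shows that the ideal run has expected error at least $(1-N/n)\varepsilon$.

Now let the actual critic give ideal replies until one would violate Assumption 2, and exact replies from then on. The two runs agree with probability $1-o(1)$, and errors lie in $[0,1]$. Some fixed choice of the rewards therefore gives expected error at least $\varepsilon-o(1)$. ∎

**Lemma 2 (Hidden ridge).** Let $\bar f(a)=-\frac12\|a\|^2$ and $0<h\le\frac14$, and let $y$ be uniform on the unit sphere. There are concave 1-Lipschitz functions $f_{h,y}:\mathbb B\to[-\frac34,\frac14]$ with $\max f_{h,y}\ge h^2/d$ such that, for every $a\in\mathbb B$,

$$\mathbb E_yf_{h,y}(a)\le0,\qquad\big(\mathbb E_y|f_{h,y}(a)-\bar f(a)|^2\big)^{1/2}\le C_1\frac{h^2}{d^2}\min\{t,t^{-2}\}.$$

Here $t=\sqrt d\,\|a\|/h$ and $C_1\ge1$ is an absolute constant.

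*Proof.* Write $a_y=a^\top y$, $a_\perp=a-a_yy$, and $h_+=h\sqrt{1+2/d}$. Put $f_{h,y}=\min\{u,w\}$, where

$$u(a)=\bar f(a)+\tfrac12\big(h_+-\|a-hy\|\big)_+^2,\qquad w(a)=\frac hd\,a_y-\frac{1-1/d}2\|a_\perp\|^2.$$

The function $u$ is the minimum of the affine functions $\frac12\|v\|^2-v^\top a$ over $\{v:\|v-hy\|\ge h_+\}$, so it is concave. A minimizing $v$ is a point of that set nearest to $a$. It has norm at most $\max\{\|a\|,h+h_+\}\le1$, so $u$ is 1-Lipschitz on $\mathbb B$. The function $w$ is concave, with $\|\nabla w\|\le h/d+1-1/d\le1$.

Both functions equal $h^2/d$ at $hy$. Also $\mathbb E_yw(a)\le0$ and $w\le\frac14$. Furthermore,

$$w-\bar f=\frac hd\,a_y+\frac12a_y^2+\frac1{2d}\|a_\perp\|^2\ \ge\ -\frac{h^2}{2d^2},\tag{4}$$

which gives the stated range.

At $a=0$ the error is zero. For $a\ne0$, let $Z=\sqrt d\,a_y/\|a\|$, so that $a_y=htZ/d$. The even moments of $Z$ are at most those of a standard Gaussian. Since $u\ge\bar f$,

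$$|f_{h,y}-\bar f|\le|w-\bar f|\le\frac{h^2}{d^2}\Big(t|Z|+\frac{t^2Z^2}2+\frac{t^2}2\Big).$$

This proves the estimate for $t\le3$.

For $t>3$, we have $w\ge\bar f$. Indeed, the first two terms of (4) have a negative sum only if $|a_y|\le2h/d$, and then the third term is at least $5h^2/(2d^2)$. Therefore

$$0\le f_{h,y}-\bar f\le\frac{(h_+^2-\|a-hy\|^2)_+^2}{2h^2}=\frac{h^2}{2d^2}(2+2tZ-t^2)_+^2.$$

Finally, $(2+2tZ-t^2)_+\le(2tZ-t^2/2)_+\le2Z^2\,\mathbf 1\{Z>t/4\}$. The error is thus at most $32h^2Z^6/(d^2t^2)$. ∎

**Lemma 3 (Improving neighbor).** Let $F$ be continuous and concave on $A$, and let $q$ be a truncated Gaussian with $\max_AF-\mathbb E_qF\ge20d\alpha$. Then some neighbor $q'$ satisfies

$$\Psi_\alpha(q';F)\ge\Psi_\alpha(q;F)+\kappa\alpha.$$

Case 1 below uses the contraction familiar from Bubeck et al. (2017). Case 3 adapts the ellipsoid-stretching argument for the theorem of John (1948).

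*Proof.* Neighbors and differences of $\Psi_\alpha$ are invariant under affine changes of coordinates. We may thus assume $q=(\mu,C)$ with $\mu=N(0,I)$, and we use only convexity and compactness of $A$.

If $\mu(D)\ge\frac34$ and $\|e\|=1$, then $|\mathbb E_\mu[e^\top z\,\mathbf 1_D]|=|\mathbb E_\mu[e^\top z\,\mathbf 1_{D^c}]|\le\frac12$. Hence

$$\|\mathbb E_\mu[z\mid D]\|\le1.\tag{5}$$

Put $\bar F=\mathbb E_qF$ and $c=\mathbb E_qz$. Then $\|c\|\le1$, and $F(c)\ge\bar F$ by Jensen's inequality. Define

$$\sigma=\max\{F(z)-\bar F:\ z\in A,\ \|z-c\|\le\sqrt d\}\ge0.$$

Concavity along rays from $c$ gives $F(z)-\bar F\le\sigma\max\{1,\|z-c\|/\sqrt d\}$ on $A$. Since $\mathbb E_q\|z-c\|^2\le4d/3$,

$$\mathbb E_q(\bar F-F)_+=\mathbb E_q(F-\bar F)_+\le\big(\mathbb E_q(F-\bar F)_+^2\big)^{1/2}\le2\sigma.\tag{6}$$

Let $\mathcal T$ be an invertible affine map with linear part $U$, and let $\mu'$ be the image of $\mu$. Passing to $\mu'$ adds $\log|\det U|$ to $\frac12\log\det\Sigma$, and

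$$\log\frac{\mu'(\mathcal Tz)}{\mu(\mathcal Tz)}=\frac{\|\mathcal Tz\|^2-\|z\|^2}2-\log|\det U|.\tag{7}$$

We also use $\log(1-\lambda)\ge-2\lambda$ for $0\le\lambda\le\frac12$.

*Case 1: $\sigma\ge10d\alpha$.* Let $y$ attain $\sigma$, so $\|y\|\le2\sqrt d$. Take $\lambda=1/(8d)$, $\mathcal Tz=(1-\lambda)z+\lambda y$, and $q'=(\mu',\mathcal TC)$. Convexity gives $\|\mathcal Tz\|^2\le\|z\|^2+\frac12$. Thus (7) is at most $\frac12<\log2$, and $q'$ is a neighbor. The mass term is unchanged, and the gain is at least $\lambda\sigma-\alpha/4\ge\alpha$.

*Case 2: $\sigma<10d\alpha$ and $\mu(C)\le\frac78$.* Take $\lambda=1/(8d)$, $\mathcal Tz=(1-\lambda)z$, and $q'=(\mu',C)$. Then (7) is at most $\frac14$ everywhere.

Let $\mathsf N$ be the standard normal distribution function. We have $\frac12\mathbb B\subseteq C$, since otherwise $C$ lies in a half-space of measure at most $\mathsf N(\frac12)<\frac34$. Consequently,

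$$(1-\lambda)^{-1}C\supseteq(1+\lambda)C\supseteq C+\tfrac\lambda2\mathbb B.$$

Gaussian isoperimetry (Borell, 1975) states that $\mu(C+t\mathbb B)\ge\mathsf N(\mathsf N^{-1}(\mu(C))+t)$ for $t\ge0$. The relevant arguments of $\mathsf N$ lie in $[0,\frac54]$, where $\mathsf N'\ge\frac18$. Therefore $\mu'(C)\ge\mu(C)+1/(128d)$.

In particular, $q'$ is a neighbor and $q'\le2q$. By (6), $\mathbb E_{q'}F\ge\bar F-4\sigma$. The gain is at least $\alpha(6000d/128-40d-\frac14)\ge\alpha$.

*Case 3: $\sigma<10d\alpha$ and $\mu(C)>\frac78$.* Let $y$ maximize $F$ on $A$. Then $y\ne c$, so we can write $y-c=\ell e$ with $\ell>0$ and $\|e\|=1$. Put

$$R=10\sqrt{\log2d},\qquad\lambda=\frac1{4R(\ell+Rd)},\qquad\theta(z)=\frac12\Big(1+\frac{e^\top z}R\Big),$$

$$D=C\cap\{|e^\top z|\le R\},\qquad\mathcal Tz=(1-\lambda)z+\lambda(1-\theta(z))c+\lambda\theta(z)y,$$

and take $q'=(\mu',\mathcal TD)$.

The discarded mass $\beta=\mu(C\setminus D)$ is at most $2(2d)^{-50}$, so $\mu(D)\ge\frac34$. On $D$, the point $\mathcal Tz$ is a convex combination of $z,c,y$. Hence $\mathcal TD$ is a compact convex subset of $A$. The linear part of $\mathcal T$ is $U=(1-\lambda)I+\frac{\lambda\ell}{2R}ee^\top$, and

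$$\log\det U\ge-2\lambda d+\frac{\lambda\ell}{4R}.\tag{8}$$

For $z\in D$, the point $z'=(1-\lambda)z+\lambda c$ satisfies $\|z'\|^2\le\|z\|^2+\lambda$ and $|e^\top z'|\le R$. Since $\mathcal Tz=z'+\lambda\ell\theta(z)e$ and $R\ge2$, expression (7) is at most

$$\tfrac12(\lambda+2\lambda\ell R+\lambda^2\ell^2)+2\lambda d\le\tfrac12\big(\tfrac1{16}+\tfrac12+\tfrac1{64}\big)+\tfrac18<\log2.$$

So $q'$ is a neighbor.

By (5), $\mathbb E_\mu[\theta\mid D]\ge\frac14$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E_\mu[F-\bar F\mid D]=-\frac{\mathbb E_q[(F-\bar F)\mathbf 1_{C\setminus D}]}{q(D)}\ge-\frac43\cdot2\sigma\sqrt{8\beta/7}\ge-30d\alpha\sqrt\beta.$$

Concavity, together with $F(c)\ge\bar F$ and $F(y)\ge\bar F+20d\alpha$, now gives

$$\mathbb E_{q'}F-\bar F\ge5\lambda d\alpha-30d\alpha\sqrt\beta.$$

Adding (8) and the change in mass, the gain divided by $\alpha$ is at least

$$3\lambda d+\frac{\lambda\ell}{4R}-30d\sqrt\beta-6000d^2\beta\ \ge\ \frac1{16R^2}-22(2d)^{-24}\ \ge\ \frac1{32R^2}=\kappa.\qquad∎$$

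**Lemma 4 (From maximization to constrained control).** Under Assumptions 1 and 2, the policy update of Section 4.1, run with any routine satisfying (3), returns a policy with $\operatorname{Err}(\hat\pi)\le\zeta+5\delta$.

*Proof.* We use the projected gradient bound (Zinkevich, 2003). If $X\subseteq\mathbb B$ is closed and convex, $x_1=0\in X$, and $x_{i+1}=\mathcal P_X(x_i+\eta' u_i)$, then

$$\sum_iu_i^\top(x-x_i)\le\frac1{2\eta'}+\frac{\eta'}2\sum_i\|u_i\|^2\quad\text{for all }x\in X.\tag{9}$$

Fix $t$ and $s$. Write $f=Q^{\pi_t}_{\diamond_t}(s,\cdot)$, $x=\pi_t(s)$, and $a=\pi^\star(s)$. Being concave and 1-Lipschitz, $f$ has a supergradient $v^\ast\in\mathbb B$ at $x$. Let $\xi_i$ be the statewise error of $y_i$ in (3). Combining $f(a)-v_i^\top a\le f(y_i)-v_i^\top y_i+\xi_i$ with the supergradient inequality gives

$$f(a)-f(x)\le v_i^\top(a-x)+(v^\ast-v_i)^\top(y_i-x)+\xi_i.$$

By (9), the middle term averages to at most $2/\sqrt T\le2\delta$ over $i$. Again by (9), $\bar v_t^\top(\pi^\star-\pi_t)$ averages to at most $\delta$ over $t$, at every state.

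The performance difference identity (Kakade and Langford, 2002) reads

$$(1-\gamma)\big(V_\diamond(\pi^\star)-V_\diamond(\pi)\big)=\mathbb E_{d_\rho^\star}\big[Q_\diamond^\pi(s,\pi^\star(s))-Q_\diamond^\pi(s,\pi(s))\big].$$

Integrating over states therefore yields

$$\frac1T\sum_{t=1}^T(1-\gamma)\big(V_{\diamond_t}(\pi^\star)-V_{\diamond_t}(\pi_t)\big)\le\zeta+3\delta.$$

Every term with $\diamond_t=g$ exceeds $\zeta+3\delta$. So some term with $\diamond_t=r$ is at most $\zeta+3\delta$. Selecting by $\hat V_r$ loses at most $2\delta$ more. Finally, every iterate with $\diamond_t=r$ has $(1-\gamma)V_g(\pi_t)\ge-\zeta-5\delta$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Use uniform dynamics. Put $b(a)=\sum_i(1-a_i)$ and

$$r(s,a)=1-\frac{|b(a)-h|}{2d}=1+\frac{h-b(a)}{2d}-w(a),\qquad w(a)=\frac{(h-b(a))_+}d.$$

The reward is concave and Lipschitz. The function $w$ is at most $h/d$ and is supported on a simplex of volume $h^d/d!$. Its uniform mean is thus $O_d(h^{d+1})$.

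Fit under the uniform distribution with the orthogonal features $1,a_1,\dots,a_d,\|a\|^2-d/3$. The projection $Pw$ onto their span has coefficients $O_d(h^{d+1})$. For $h\le\frac13$, its quadratic coefficient is positive, because $\|a\|^2>d/3$ on the support of $w$.

Start from $\pi_1\equiv\mathbf 1$ and $\lambda_1=0$. Since $V_g>0$, the multiplier stays at zero, which is its optimal value. Suppose $\pi_t\equiv\mathbf 1$. Then $J_t+w$ lies in the feature span, so $\tilde J_t=J_t+w-Pw$. This fit is concave and has mean absolute error $O_d(h^{d+1})$, uniformly in $\eta$ and $\tau$.

Each partial derivative of the primal objective at $\mathbf 1$ is at least $\frac1{2d}-2\tau-O_d(h^{d+1})>0$. Hence $\pi_{t+1}\equiv\mathbf 1$.

The function $r-\frac\tau2\|a\|^2$ is strictly concave and symmetric in the coordinates, so its maximizer has the form $x\mathbf 1$. Its derivative in $x$ is $\frac12-\tau dx>0$ below $1-h/d$ and is negative above. The regularized optimum is therefore $(1-h/d)\mathbf 1$, which also maximizes $r$. The values of $\Phi_t$ and $\operatorname{Err}(\pi_t)$ follow. ∎

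### B.2 Proof of Theorem 1

*Lower bound.* We repeatedly cut the tip off a cone with a shallower cone. The schedule of radii resembles those of batched bandits (Perchet et al., 2016).

Let $\vartheta=d/(d+p)$ and $b_k=\frac12\,5^{-k}\delta^{1-\vartheta^k}$. Set $x_0=0$, and draw $x_{k+1}$ uniformly from $x_k+b_k\mathbb B$ for $k=0,\dots,K$. Since $b_{k+1}\le b_k/5$, all these points lie in $\mathbb B$, and $\|x_{K+1}-x_k\|\le2b_k$. Define $h_1=0$ and

$$h_{k+1}=h_k-2^{1-k}b_k,\qquad c_k(a)=h_k-2^{-k}\|a-x_k\|,\qquad\hat f_k=\min_{1\le i\le k}c_i,\qquad f=\hat f_{K+1}.$$

These functions are concave and 1-Lipschitz. Their values lie in $[-\frac34,0]$, because $\|x_1\|\le\frac12$ and $h_k\ge-\frac19$.

The triangle inequality gives $c_k-c_{k+1}\le2^{-k-1}(5b_k-\|a-x_k\|)$. Hence

$$0\le\hat f_k(a)-\hat f_{k+1}(a)\le\tfrac52\,2^{-k}b_k\,\mathbf 1\{\|a-x_k\|<5b_k\}.$$

Given $x_{1:k-1}$, the event has probability at most $(5b_k/b_{k-1})^d=\delta^{p\vartheta^k}$. The conditional $L^p$ norm of the difference is therefore at most $\frac54\,10^{-k}\delta$. The same bound holds when conditioning on fewer variables. Summing over indices from $k$ to $K$ verifies the first hypothesis of Lemma 1.

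For $k\le K$, we have $c_k(x_{K+1})\ge h_{k+1}\ge h_{K+1}$. Thus $\max f=h_{K+1}$, and

$$\max f-f(a)\ge2^{-K-1}\|a-x_{K+1}\|.$$

By symmetry and convexity, the conditional mean of this distance given $x_{1:K}$ is smallest at $a=x_K$. There it equals $b_Kd/(d+1)\ge b_K/2$. Lemma 1 applies with $\varepsilon=2^{-K-2}b_K$, which is the stated bound.

*Upper bound.* Use the uniform kernel. Let $e(s)$ be the $L^p$ error of a reply at state $s$, so that $\mathbb E_{d_\rho^\star}e\le\delta$. Put $h=\delta^{p/(d+p)}$, and let $\tilde Q(s,a)$ be the average of $\hat Q(s,\cdot)$ over $(1-h)a+hA$. This set has relative volume $h^d$ and lies within distance $2h$ of $a$. By Hölder's inequality,

$$\sup_{a\in A}|\tilde Q(s,a)-Q_\diamond^\pi(s,a)|\le2h+h^{-d/p}e(s).$$

The function $\tilde Q(s,a)-v(s)^\top a$ is continuous in $a$, so it has a Borel maximizer. This maximizer satisfies (3) with $\zeta=6h$. Lemma 4 gives error at most $6h+5\delta\le11h$. ∎

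### B.3 Proof of Theorem 2

We apply Lemma 1 with constant $x_k$ and the same $\hat f_k$ for all $k$. The conclusion then holds for every finite $K$. It also holds for $K=\infty$, since $N$ calls use at most $N$ kernels. Put $\omega=d^2\delta/(2C_1)\le\frac12$.

For $p=2$, take $f=\omega f_{1/4,y}$ and $\hat f_k=\omega\bar f$. By Lemma 2, the root-mean-square error at any action is at most $\omega C_1/(16d^2)\le\delta/2$. Also

$$\mathbb E[\max f-f(a)]\ge\frac\omega{16d}=\frac{d\delta}{32C_1}.$$

For $p=1$, let $L=\lfloor\log_4\frac1{d^2\delta}\rfloor$ and $h_j=2^{-j-2}$. Choose $f=f_{h_j,y}$ with probability $\omega4^j$ for $j=0,\dots,L$. These probabilities sum to at most $\frac23$. With the remaining probability choose $f=\bar f$. Take $\hat f_k=\bar f$.

With $t=4\sqrt d\,\|a\|$, Lemma 2 gives

$$\mathbb E|f(a)-\bar f(a)|\le\frac{\omega C_1}{16d^2}\sum_{j=0}^L\min\{2^jt,(2^jt)^{-2}\}\le\frac{\omega C_1}{4d^2}\le\frac\delta2.$$

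Here the sum splits into two geometric series and is at most 4. In contrast, every scale contributes equally to the loss:

$$\mathbb E[\max f-f(a)]\ge\sum_{j=0}^L\omega4^j\frac{h_j^2}d=\frac{(L+1)\,d\delta}{32C_1}.$$

Finally, $L+1\ge\frac13\log_2\frac2{d^2\delta}$. ∎

### B.4 Proof of Theorem 3

By Lemma 4, it suffices to verify (3) and count calls.

*The routine is well defined.* Give the sets $C$ the Hausdorff metric. For a neighbor $(N(m',\Sigma'),C')$, the mass condition forces $m'\in C'$ and bounds $\Sigma'$ from above. The density condition at $m'$ bounds $\det\Sigma'$ from below, locally uniformly in $q$. Both conditions are closed. The neighbor correspondence is therefore compact-valued and upper hemicontinuous, hence measurable, and its value at $q$ contains $q$.

The objective is Borel in $s$ and continuous in the neighbor. Such an objective has a Borel maximizer over a measurable correspondence with nonempty compact values (Aliprantis and Border, 2006, Theorem 18.19).

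*One step.* Fix a state and write $F=F_s$. This function is concave and 2-Lipschitz, so its oscillation on $A$ is at most 4. Define

$$e_{j,k}=\mathbb E_{\mu_{j,k}}\big[|\hat F_{j,k}-F|\bigm|A\big],\qquad\epsilon_{j,k}=e_{j,k}\,\mathbf 1\{e_{j,k}>\kappa\alpha_j/24\}.$$

Let $B_{j,k}$ be the indicator that $\max F-\mathbb E_{q_{j,k}}F\ge20d\alpha_j$. Note that $B_{J,k}=0$.

Every neighbor has density at most $\frac83$ relative to $\mu_{j,k}(\cdot\mid A)$. Its mean of $F$ is therefore estimated within $3e_{j,k}$, and its gain within $6e_{j,k}$.

If $e_{j,k}\le\kappa\alpha_j/24$, every accepted move has true gain at least $\kappa\alpha_j/4$. By Lemma 3, a move is then accepted whenever $B_{j,k}=1$. If $e_{j,k}>\kappa\alpha_j/24$, the true gain is at least $-6e_{j,k}\ge\kappa\alpha_j/4-12e_{j,k}$. In both cases,

$$\Psi_{\alpha_j}(q_{j,k+1};F)-\Psi_{\alpha_j}(q_{j,k};F)\ge\frac{\kappa\alpha_j}4B_{j,k}-12\epsilon_{j,k}.\tag{10}$$

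*One temperature.* Every truncated Gaussian satisfies $\frac34\le\mu(A)\le2^d(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$, so $\frac12\log\det\Sigma\le1$. For $j<J$ we have $\alpha_j\le1/(5d)$. The total increase of the potential is thus at most

$$4+\frac1{5d}\Big(1+\frac d2\log\frac{4d}{r_A^2}+1500d^2\Big)\le W.$$

Summing (10) gives

$$\frac1M\sum_{k=1}^M\alpha_jB_{j,k}\le\frac4\kappa\Big(\frac WM+\frac{12}M\sum_{k=1}^M\epsilon_{j,k}\Big).\tag{11}$$

*Selecting a temperature.* Fix $k$, and let $i$ be the least index with $B_{i,k}=0$. Then $\alpha_i\le\alpha_0+2\sum_{j<J}\alpha_jB_{j,k}$. Each estimated mean $\mathbb E_{q_{j,k}}\hat F_{j,k}$ has error at most $3e_{j,k}\le\alpha_j+3\epsilon_{j,k}$. The definition of $j(k)$ therefore gives

$$\mathbb E_{q_{j(k),k}}F\ge\mathbb E_{q_{i,k}}F-2\alpha_i-6\sum_j\epsilon_{j,k}\ge\max F-22d\alpha_i-6\sum_j\epsilon_{j,k}.$$

Put $X=\frac1M\sum_{j,k}\epsilon_{j,k}$. Average over $k$, and apply Jensen's inequality, (11), and $JW/M\le\delta$. We obtain

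$$\max F-F(y(s))\le\frac{22d}\kappa(9\delta+96X)+6X.\tag{12}$$

*Averaging over states.* For $p=1$, Assumption 2 gives $\mathbb E_{d_\rho^\star}\epsilon_{j,k}\le\delta$, and $J+1\le\log_2(2/\delta)$. For $p=2$, it gives

$$\mathbb E_{d_\rho^\star}\epsilon_{j,k}\le\frac{24\,\mathbb E_{d_\rho^\star}e_{j,k}^2}{\kappa\alpha_j}\le24\cdot2^{-j}\delta.$$

In both cases $\mathbb E_{d_\rho^\star}X\le48\Lambda_p\delta$. Integrating (12) proves (3) with $\zeta=2\cdot10^5\,d\Lambda_p\delta/\kappa$.

The method makes $2T+T^2(J+1)M$ critic calls, which is the stated bound. ∎
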